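# The Vertex Separator Polytope: Facets from Connected Dominators and Other Transversals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a connected, incomplete graph and let $b\ge 2$. The vertex separator polytope $P(G,b)$ is the convex hull of the incidence vectors of pairs of disjoint, nonempty, mutually nonadjacent vertex sets of size at most $b$. The inequality $u(S)\le |S|-1$ says that the separator meets $S$. Balas and de Souza determined when it defines a facet of a full dimensional $P(G,b)$, provided that $S$ is an *orderly* minimal connected dominator with at most $b$ vertices. We answer the same question for every vertex set $S$. The answer follows from a formula for the dimension of the face defined by any minimal $S$ with $|S|\ge2$, which does not require full dimensionality.

For $|S|\le b+1$ the facet conditions can be checked in linear time, and the main one concerns alternating sums of block sizes. When only this condition fails, the inequality is a sum of two facet defining inequalities, which we find in polynomial time. We also determine all facets of a full dimensional $P(G,b)$ of the form $u(S)-u(U)\le |S|-1$, with $S$ and $U$ disjoint and nonempty.

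## 1 Introduction

Deleting a *vertex separator* from a graph leaves two parts with no edge between them. Balas and de Souza [2] studied the following problem.

INSTANCE: A connected graph $G=(V,E)$ on $n$ vertices, an integer $b$, and vertex costs.

PROBLEM: Among the pairs $(A,B)$ of disjoint nonempty subsets of $V$ such that

(i) no edge joins $A$ to $B$,

(ii) $|A|\le b$ and $|B|\le b$,

find one for which $C=V\setminus(A\cup B)$ has least cost.

Any such ordered pair is a *solution*, with *shores* $A,B$ and *separator* $C$. We assume throughout that $G$ is not complete and that $b\ge2$. The incidence vector $u$ of a solution has $u_{i1}=1$ for $i\in A$, $u_{i2}=1$ for $i\in B$, and all other entries 0. The convex hull of these vectors is $P(G,b)$. With $u_k(S)=\sum_{i\in S}u_{ik}$ and $u(S)=u_1(S)+u_2(S)$, our subject is the inequality

$$u(S)\le |S|-1. \tag{1.1}$$

Balas and de Souza showed that (1.1) is valid when $S$ is a connected dominator. Their main theorem [2, Theorem 5.8], together with [2, Proposition 5.7], decides when it defines a facet of a full dimensional $P(G,b)$, for minimal connected dominators that have at most $b$ vertices and are *orderly*. Orderliness means that either every vertex of $S$ has a pendent vertex, or the articulation points of $G[S]$ have none and form a single chain. The proof evaluates a determinant. Other sets are left to be examined one at a time, and a facet to replace (1.1) in the "exceptional" case is derived for a single articulation point [2, Proposition 5.9]. We remove all the restrictions on $S$, and we find the replacement facets for any number and arrangement of articulation points.

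Inequalities (1.1) with $|S|>b$ go back to Borndörfer, Ferreira and Martin [4], whose model allows more than two shores, some possibly empty. They introduced $z$-cover inequalities, for connected sets of size $b+1$, with a facet condition involving articulation points, as well as the more general bin-packing inequalities. Further inequalities and formulations for the vertex separator problem appear in [5, 7, 10]. Related polytopes, without two labeled nonempty shores, are studied in [3, 8] and recently in [1]. We know of no earlier general facet criterion for (1.1) on $P(G,b)$.

We write $s=|S|$, and $S-i$, $S+v$ for the deletion and addition of a vertex. For a vector $z$, $z(S)=\sum_{i\in S}z_i$. The set of neighbors of $v$ in $S$ is $\mathrm{Adj}_S(v)$, and $\mathrm{Adj}(S)$ is the set of vertices outside $S$ with a neighbor in $S$. The set $S$ is a *dominator* if $S\cup\mathrm{Adj}(S)=V$, and it is *connected* if $G[S]$ is. Components and blocks (maximal 2-connected subgraphs and bridges) are identified with their vertex sets.

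The paper is organized as follows. Section 2 introduces coordinates adapted to the symmetry between the shores, and Section 3 uses them to compute $\dim P(G,b)$. Section 4 describes the minimal sets for which (1.1) is valid. Section 5 contains the main result, Theorem 5.5, which gives the dimension of the corresponding faces and the facet criterion. Section 6 constructs the replacement facets. Section 7 extends the criterion to inequalities with negative coefficients.

## 2 The Symmetry of $P(G,b)$

We use the coordinates

$$x_i=u_{i1}+u_{i2},\qquad y_i=u_{i1}-u_{i2},\qquad i\in V.$$

Passing from $(A,B)$ to its *mirror image* $(B,A)$ fixes $x$ and negates $y$. An *equation* of a nonempty family of solutions is a triple $(\gamma,\beta,\gamma_0)$ such that every member satisfies $\gamma x+\beta y=\gamma_0$. If the equations form a vector space of dimension $m$, the convex hull of the family has dimension $2n-m$.

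**Lemma 2.1.** *Let $\mathcal F$ be a nonempty family of solutions closed under taking mirror images, and let $(\gamma,\beta,\gamma_0)$ be one of its equations.*

*(a) Every member of $\mathcal F$ satisfies both $\gamma x=\gamma_0$ and $\beta y=0$.*

*(b) If $\mathcal F$ contains $(A,B)$ and $(A-v,B)$ for some $v\in A$, then $\gamma_v=\beta_v=0$.*

*Proof.* For (a), add and subtract the equalities given by a solution and its mirror image. For (b), evaluate both equations of (a) at the two given solutions and subtract. □

Part (b) is the argument of [2, Proposition 5.3].

## 3 The Dimension of the Polytope

Full dimensionality is characterized in [2, Section 3]. To recognize facets in the remaining cases we need the exact dimension. Let the complement $\bar G$ of $G$ have $h_1$ components with one vertex and $h_2$ components with two. Put $\eta=1$ if every component of $\bar G$ is a star $K_{1,r}$, $r\ge0$, and $\eta=0$ otherwise.

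**Proposition 3.1.** $\dim P(G,b)=2n-2h_1-2h_2-\eta$.

*Proof.* The two shores of a solution lie in one component of $\bar G$. We may therefore fix $\gamma_0$ and examine the coefficients of an equation component by component.

The two coefficients of an isolated vertex are unrestricted. A component $\{i,j\}$ imposes $\gamma_i+\gamma_j=\gamma_0$ and $\beta_i=\beta_j$, which leaves two degrees of freedom.

If $v,j,\ell$ is a path in $\bar G$, then $(\{v,\ell\},\{j\})$ and $(\{\ell\},\{j\})$ are solutions, so $\gamma_v=\beta_v=0$. In a component with at least three vertices, this applies to every vertex except the center of a star. A star with center $c$ and at least two leaves has $\{c\}$ as a shore of each of its solutions, so its remaining conditions are $\gamma_c=\gamma_0$ and $\beta_c=0$. A component that is not a star forces $\gamma_0=0$. The equations thus form a space of dimension $2h_1+2h_2+\eta$. □

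## 4 Separators and Transversals

Call $S\subseteq V$ a *transversal* if it meets the separator of every solution, that is, if (1.1) is valid. Call $S$ *packable* if the components of $G[S]$ can be divided into two groups, each with at most $b$ vertices in total.

**Proposition 4.1.** *If $1\le s\le b$, then $S$ is a transversal if and only if it is a connected dominator. If $s>b$, then $S$ is a transversal if and only if it is not packable.*

*Proof.* A connected set that avoids a separator lies in one shore, and so does not dominate the other [2, Proposition 4.1]. Conversely, let $s\le b$. If $G[S]$ has a component $K\ne S$, then $(K,S\setminus K)$ is a solution. If $S$ does not dominate some vertex $w$, then $(S,\{w\})$ is a solution. In both cases the separator misses $S$.

A set that avoids a separator is packed by its intersections with the shores. If $s>b$, both groups of a packing of $S$ are nonempty, so they form a solution whose separator misses $S$. □

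A transversal with $s=1$ is a universal vertex, and (1.1) then holds with equality on all of $P(G,b)$. We therefore consider $s\ge2$.

**Definition 1.** *For $i\in S$, let*

$$P(i)=\{v\in V\setminus S:\ \mathrm{Adj}_S(v)\subseteq\{i\}\}.$$

*A* cover *is a union of components of $G[S]$ with exactly $b+1$ vertices.*

When $S$ is a dominator, $P(i)$ is the set of *pendent* vertices of $i$ used in [2].

**Proposition 4.2.** *(a) Let $2\le s\le b+1$. Then $S$ is a minimal transversal if and only if it is connected, it is a dominator or has $b+1$ vertices, and $P(i)\neq\emptyset$ for every $i\in S$ that is not an articulation point of $G[S]$.*

*(b) Let $s\ge b+2$. Then $S$ is a minimal transversal if and only if it is not packable, $s\le 2b+1$, and every component of $G[S]$ lies in a cover.*

*Proof.* (a) A set of size $b+1$ fails to be packable exactly when it is connected. So the first two conditions say that $S$ is a transversal. Given these, $i$ has a neighbor in $S-i$, and $S-i$ is a dominator exactly when $P(i)=\emptyset$. Since $|S-i|\le b$, the last condition says that no $S-i$ is a transversal.

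(b) *Necessity.* By Proposition 4.1, $S$ is not packable but every $S-i$ is. Hence $s\le2b+1$. Given a component $K$, choose $i\in K$ with $K-i$ connected or empty, and pack $S-i$ into sets $X\supseteq K-i$ and $Y$. Then $X+i$ and $Y$ are unions of components of $G[S]$. Since $S$ is not packable, $|X+i|=b+1$.

*Sufficiency.* The set $S$ is a transversal. If $i$ lies in the cover $J$, then $(J-i,S\setminus J)$ is a solution, because $1\le s-b-1\le b$. So $S-i$ is not a transversal. □

## 5 The Symmetric Facets Defined by Transversals

In Propositions 5.1–5.4, $S$ is a minimal transversal with $s\ge2$. Let $F(S)$ be the face defined by (1.1). A solution is *tight* if $|S\cap C|=1$. By minimality, each $i\in S$ occurs as the single vertex of $S\cap C$ in some tight solution. By the equations of $F(S)$ we mean those of the family of tight solutions.

We begin with the vertices outside $S$. Call $v\in V\setminus S$ *free* if, in some tight solution, it belongs to a shore with at least two vertices.

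**Proposition 5.1.** *If $s\le b+1$, then $v\in V\setminus S$ is free if and only if at least one of the following holds:*

*(i) for some articulation point $i$ of $G[S]$, some component of $G[S-i]$ contains no neighbor of $v$;*

*(ii) $s\le b$, and $v$ is nonadjacent to some $\ell\in\bigcup_{i\in S}P(i)$ with $\ell\ne v$;*

*(iii) $v\in P(i)$ for some $i$ with $|P(i)|\ge2$.*

*If $s\ge b+2$, then $v$ is free if and only if $S-i+v$ is packable for some $i\in S$.*

*Proof.* Let $s\le b+1$. If (i) holds with component $K$, use the tight solution with shores $(S\setminus K)-i+v$ and $K$. If (ii) holds with $\ell\in P(i)$, use $(S-i+v,\{\ell\})$. If (iii) holds, use $(\{v,\ell\},S-i)$ with $\ell\in P(i)-v$.

Conversely, let $(A,B)$ be a solution with $S\cap C=\{i\}$, $v\in A$ and $|A|\ge2$. If both shores meet $S$, then (i) holds. If $S-i\subseteq A$, then $s\le|A|\le b$ and $B\subseteq P(i)$, so (ii) holds. If $S-i\subseteq B$, then $A\subseteq P(i)$, so (iii) holds.

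Now let $s\ge b+2$. A solution with $S\cap C=\{i\}$ and with $v$ in a shore yields a packing of $S-i+v$. Conversely, both groups of such a packing have at least $s-b\ge2$ vertices, and they form a tight solution. □

For dominators with $s\le b$, conditions (i)–(iii) are those of [2, Propositions 5.4–5.6]. The next statement shows that each vertex violating all of them costs exactly two dimensions.

**Proposition 5.2.** *Let $v\in V\setminus S$. If $v$ is free, every equation of $F(S)$ has $\gamma_v=\beta_v=0$. Otherwise, on $F(S)$ both $x_v$ and $y_v$ are affine functions of the variables indexed by $S$.*

*Proof.* The first assertion follows from Lemma 2.1(b). Suppose $v$ is not free. If $v$ lies in no shore of a tight solution, then $x_v=y_v=0$ on $F(S)$.

Otherwise some tight solution has the form $(\{v\},B)$, with $S-i\subseteq B$ for some $i$. Then $s\le b+1$ and $v\in P(i)$. Since $v$ has at most one neighbor in $S$ and violates (i), $G[S]$ has no articulation point. Let $I=\{j\in S:v\in P(j)\}$. Since $v$ violates (iii), $P(j)=\{v\}$ for all $j\in I$.

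Consider any tight solution, with $S\cap C=\{j\}$. One shore contains the connected set $S-j$, and the other is a nonempty subset of $P(j)$. If $j\in I$, the latter shore is $\{v\}$. If $j\notin I$, then $v$ is in neither shore, as it is not free. The value of $y$ on $S-j$ is $y(S)/(s-1)$. In both cases, therefore,

$$x_v=\sum_{\ell\in I}(1-x_\ell),\qquad y_v=\sum_{\ell\in I}\Big(y_\ell-\frac{y(S)}{s-1}\Big).\qquad\square$$

We turn to the equations supported on $S$. The essential ones form the space

$$N(S)=\{\beta\in\mathbb R^S:\ \beta(A\cap S)=\beta(B\cap S)\text{ for every tight solution }(A,B)\}.$$

Suppose $s\le b+1$, so that $S$ is connected. Let $d_i$ be the number of blocks of $G[S]$ containing $i$. For a block $D$ and $i\in D$, let $K(i,D)$ be the component of $G[S-i]$ containing $D-i$. We use three standard consequences of the tree structure of blocks.

(B1) The components of $G[S-i]$ are the $d_i$ distinct sets $K(i,D)$ with $D\ni i$. For each such component $K$, the blocks of $G[K+i]$ are the blocks of $G[S]$ that meet $K$.

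(B2) For each block $D$, the sets $S\setminus K(i,D)$, $i\in D$, partition $S$.

(B3) Fix $z\in S$, and assign to each $i\ne z$ the block $D(i)\ni i$ with $z\in K(i,D(i))$. Each block $D$ is then assigned to exactly $|D|-1$ vertices. In particular, $\sum_D(|D|-1)=s-1$.

**Definition 2.** *Let $s\le b+1$. A* hinge *is a vertex $i\in S$ with $d_i=2$ and $P(i)=\emptyset$. The* hinge forest *has a node of weight $|D|-1$ for each block $D$ of $G[S]$, and for each hinge an edge joining the two blocks that contain it. The set $S$ is* balanced *if, in every tree of this forest, the two color classes have the same total weight.*

*If $s\ge b+2$, we call $S$* balanced *when $s=2b+1$. In either case, put $\varepsilon(S)=1$ if $S$ is balanced and $\varepsilon(S)=0$ otherwise.*

The hinge forest is acyclic because a subdivision of it is contained in the tree of blocks and articulation points. An isolated node has one empty color class, so its presence makes $S$ unbalanced.

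**Proposition 5.3.** *If $s\le b+1$, then $\dim N(S)=\varepsilon(S)$. If moreover $S$ is balanced, there is a unique $t\in\mathbb R^S$ that vanishes off the hinges and satisfies*

$$t(D)=|D|-1\quad\text{for every block }D. \tag{5.1}$$

*This vector is integral with $|t_i|\le s-1$, and $N(S)$ is spanned by*

$$\beta_i=1-2t_i,\quad i\in S, \tag{5.2}$$

*for which $\beta(S)=1$.*

*Proof.* A solution with $S\cap C=\{i\}$ assigns each component of $G[S-i]$ to a shore. Since $s-1\le b$, every assignment that uses both shores occurs. The two assignments that use one shore occur exactly when $P(i)\ne\emptyset$.

If $i$ is a hinge, these solutions require of $\beta$ only that it have the same sum on the two components. If $i$ is not a hinge, then by Proposition 4.2 either $P(i)\neq\emptyset$ or $d_i\ge3$. In both cases, for each component $K$ there are two occurring assignments that differ only on $K$. (When $d_i\ge 3$, place two other components in opposite shores.) The requirement is then that $\beta(K)=0$ for every $K$. Thus $\beta\in N(S)$ if and only if there is a vector $t$, vanishing off the hinges, such that

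$$\beta(K)=t_i\quad\text{for all }i\in S\text{ and all components }K\text{ of }G[S-i]. \tag{5.3}$$

Suppose (5.3) holds, and let $\tau=\beta(S)$. Then

$$\beta_i=\tau-d_it_i,\quad i\in S. \tag{5.4}$$

By (B2), $\sum_{i\in D}(\tau-t_i)=\tau$ for each block $D$, that is,

$$t(D)=(|D|-1)\tau\quad\text{for every block }D. \tag{5.5}$$

Conversely, let $(t,\tau)$ satisfy (5.5), with $t$ vanishing off the hinges, and define $\beta$ by (5.4). Let $K$ be a component of $G[S-i]$. Each $j\in K$ lies in $d_j$ blocks of $G[K+i]$, and $i$ lies in one. Summing (5.5) over these blocks and applying (B3) to $G[K+i]$ gives

$$t_i+\sum_{j\in K}d_jt_j=|K|\tau,$$

which is (5.3). Summing (5.5) over all blocks gives $\beta(S)=\tau$. So (5.4) is a linear bijection from these pairs $(t,\tau)$ onto $N(S)$.

System (5.5) asks for values on the edges of the hinge forest with a prescribed sum at every node. On a tree, such values can exist only if the prescribed sums have equal totals on the two color classes, since every edge has one end in each class. Removing leaves one at a time shows that this condition is also sufficient, and that the values are unique. Hence $\tau=0$ forces $t=0$, while for $\tau\ne0$ the system is solvable exactly when $S$ is balanced. This proves $\dim N(S)=\varepsilon(S)$.

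For balanced $S$, the choice $\tau=1$ gives (5.1) and (5.2). Delete an edge $i$ from its tree, and add the equations (5.1) of one of the two resulting subtrees with alternating signs. This expresses $t_i$ as a signed sum of the weights of distinct blocks. So $t_i$ is an integer, and $|t_i|\le s-1$ by (B3). □

**Proposition 5.4.** *If $s\ge b+2$, then $\dim N(S)=\varepsilon(S)$.*

*Proof.* Let $\beta\in N(S)$ and let $J$ be a cover. For each $i\in J$ the solution $(J-i,S\setminus J)$ is tight, so $\beta_i=\beta(J)-\beta(S\setminus J)$. Thus $\beta$ is constant on $J$. By Proposition 4.2 the covers exhaust $S$, and any two of them intersect because $2(b+1)>s$. So $\beta$ has a constant value $c$, and the same solutions give $cb=c(s-b-1)$. Hence $c=0$ unless $s=2b+1$.

If $s=2b+1$, every tight solution has exactly $b$ vertices of $S$ in each shore, so the constant vectors belong to $N(S)$. □

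We can now prove the main result.

**Theorem 5.5.** *Let $G$ be connected and not complete, and let $b\ge2$.*

*(a) If $S$ is a minimal transversal with $s\ge2$, and $f$ vertices of $V\setminus S$ are free, then*

$$\dim F(S)=2(s+f)-1-\varepsilon(S).$$

*(b) Suppose $P(G,b)$ is full dimensional, and let $S$ be any subset of $V$. Then (1.1) is valid and facet defining if and only if $S$ is a minimal transversal, every vertex of $V\setminus S$ is free, and $S$ is not balanced.*

*Proof.* (a) Consider first the equations of $F(S)$ supported on $S$. By Lemma 2.1(a), these are the triples with $\beta\in N(S)$ and $\gamma(S)-\gamma_i=\gamma_0$ for all $i\in S$. The latter system says that $(\gamma,\gamma_0)$ is a multiple of $(\mathbf 1,s-1)$. By Propositions 5.3 and 5.4, these equations form a space of dimension $1+\varepsilon(S)$.

By Proposition 5.2, an arbitrary equation of $F(S)$ has zero coefficients at the free vertices, while its coefficients at the other $n-s-f$ vertices outside $S$ can be prescribed at will. The space of all equations therefore has dimension $1+\varepsilon(S)+2(n-s-f)$, which gives the formula.

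(b) Validity means that $S$ is a transversal, and full dimensionality then implies $s\ge2$. If some $S-i$ is also a transversal, every tight solution satisfies $x_i=1$. This equation is not a multiple of $x(S)=s-1$, so (1.1) does not define a facet. If $S$ is minimal, (a) gives $\dim F(S)=2n-1$ exactly when $f=n-s$ and $\varepsilon(S)=0$. □

**Corollary 5.6.** *Whatever the dimension of $P(G,b)$, a minimal transversal with $s\ge2$ defines a facet if and only if $n-s-f=h_1+h_2$ and $\varepsilon(S)=\eta$.*

*Proof.* By Proposition 3.1 and Theorem 5.5(a), the facet condition is $2(n-s-f)+\varepsilon(S)=2(h_1+h_2)+\eta$. Now compare parities. □

**Corollary 5.7.** *The three conditions of Theorem 5.5(b) can be checked in time $O(|E|)$ if $2\le s\le b+1$, and in polynomial time if $s\ge b+2$.*

*Proof.* Let $s\le b+1$. The blocks [6], the numbers $|P(i)|$ and the hinge forest can be found in linear time, which settles minimality and balance. If $i$ is an articulation point, every component of $G[S-i]$ contains a set $D-j$, where $D$ is an end block with articulation point $j$. Moreover, $D-j$ is itself a component of $G[S-j]$. So condition (i) of Proposition 5.1 need only be tested on these pairwise disjoint sets. Each of (i)–(iii) is then decided by one scan of the neighbors of $v$.

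For $s\ge b+2$, Propositions 4.2 and 5.1 reduce the test to $O(n^2)$ subset sum problems with integers at most $n$. □

**Remark 5.8.** Theorem 5.8 of [2] is the case in which the hinge forest is edgeless or a path of the following kind. If $S$ is orderly and has $q\ge1$ hinges, its blocks form a chain $D_0,\dots,D_q$. Let $r_j$ count the non-hinges in $D_j$, and let $d=\sum r_j$. The hinges cancel in the alternating sum of the weights, so balance means $\sum_j(-1)^j(r_j-1)=0$. Equivalently, $r_1+r_3+\cdots$ equals $(d-1)/2$ for even $q$ and $d/2$ for odd $q$. With $a_j=r_j+\dots+r_q$, these are the equations defining exceptional sets in [2].

**Corollary 5.9.** *A balanced set has odd cardinality. If $S$ is a minimal transversal with $s\ge2$ that induces a tree, then $S$ is balanced if and only if all its non-hinges lie in one color class of that tree.*

*Proof.* For balanced $S$ with $s\le b+1$, the total weight $s-1$ of the hinge forest is even. The other balanced sets have $s=2b+1$.

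If $G[S]$ is a tree, then $s\le b+1$ by Proposition 4.2, and every block has weight 1. The trees of the hinge forest correspond to the paths of $G[S]$ whose ends are non-hinges and whose inner vertices are hinges. Balance says that all these paths have even length. □

**Example 1.** Let $G$ consist of three paths of length $\ell\ge2$ with a common end $c$. Let $S$ be the set of non-leaves, and let $b\ge s$. This set is not orderly, since $P(c)=\emptyset$ and $d_c=3$. The polytope is full dimensional and the leaves are free. The non-hinges are $c$ and the three vertices at distance $\ell-1$ from it. Hence (1.1) defines a facet exactly when $\ell$ is even.

**Example 2.** Let $G$ be the path $1,2,\dots,8$, with $b=3$ and $S=\{1,2,4,5,7,8\}$. The set $S$ is not packable, and any two of its three components form a cover. Vertices 3 and 6 are free, as $S-4+3$ and $S-5+6$ are packable. So $u(S)\le5$ defines a facet, although $S$ is disconnected.

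## 6 Asymmetric Facets from Balanced Sets

In this section $P(G,b)$ is full dimensional, $S$ is a balanced minimal transversal, and every vertex outside $S$ is free. Thus $\dim F(S)=2n-2$.

These assumptions exclude $s=2b+1$. In that case $G[S]$ would be disconnected, so that $S\neq V$, and no set $S-i+v$ would be packable. Hence $s\le b+1$ and $S$ has a hinge. It follows that $s\ge3$ and that $S$ is a dominator.

Let $t$ and $\beta$ be given by (5.1) and (5.2), with $\beta=0$ outside $S$. For a solution, write $k=|S\cap C|$. Define

$$M=\max_{i\in S}|\beta_i|,\qquad \mu=\max\Big\{\frac{\beta y}{k-1}:\ (A,B)\text{ is a solution with }k\ge2\Big\}.$$

**Theorem 6.1.** *Under the assumptions of this section, $\mu\ge M\ge1$, and exactly two facets contain $F(S)$. They are defined by*

$$\sum_{i\in S}\big((\mu+\beta_i)u_{i1}+(\mu-\beta_i)u_{i2}\big)\le\mu(s-1) \tag{6.1}$$

*and by its mirror image. The sum of these two inequalities is $2\mu$ times (1.1).*

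*Proof.* Given $j\in S$, choose a vertex $i\ne j$ of $S$ that is not an articulation point, and choose $\ell\in P(i)$. Then $\beta_i=1$, so $M\ge 1$. The solution $(S\setminus\{i,j\},\{\ell\})$ has $k=2$ and $\beta y=-\beta_j$. Together with its mirror image, it shows that $\mu$ is well defined and $\mu\ge|\beta_j|$.

At a solution, (6.1) reads $\beta y\le\mu(k-1)$. This holds with equality when $k=1$, because $\beta\in N(S)$, and it holds when $k\ge2$ by the definition of $\mu$. A solution attaining $\mu$ also gives equality, and it lies outside the affine hull of $F(S)$. So (6.1) defines a face of dimension $2n-1$.

Since $\mu>0$ and $\beta\neq0$, the mirror image of (6.1) defines a different facet. Finally, a face of codimension two lies in exactly two facets [9, Theorem 2.7]. □

The proof uses the usual rotation of a hyperplane about a face of codimension two. It remains to evaluate $\mu$. With the maximum of the empty set taken to be 0, put

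$$\nu=\max\Big\{\frac{|1-\beta(\mathrm{Adj}_S(v))|}{|\mathrm{Adj}_S(v)|-1}:\ v\notin S,\ |\mathrm{Adj}_S(v)|\ge2\Big\}.$$

**Proposition 6.2.** *The number $\mu$ can be computed in polynomial time. If every block of $G[S]$ is a clique, then $\mu=\max\{M,\nu\}$.*

*Proof.* Call a solution *internal* if both shores lie in $S$. Let $\rho$ be the maximum of $\beta y/(k-1)$ over the internal solutions with $k\ge2$. We first show that

$$\mu=\max\{M,\nu,\rho\}. \tag{6.2}$$

Let $v\notin S$, and let $R=\mathrm{Adj}_S(v)$ have at least two elements. If $R=S$, the corresponding term of $\nu$ is 0. Otherwise it is attained by $(S\setminus R,\{v\})$ or by its mirror image. So $\mu\ge\max\{M,\nu,\rho\}$.

Conversely, take a solution with $k\ge2$. If both shores meet $S$, restricting them to $S$ shows that its ratio is at most $\rho$. If neither does, $\beta y=0$. Otherwise pick $v$ in the shore that misses $S$, and let $R=\mathrm{Adj}_S(v)$, a nonempty subset of $S\cap C$. Then

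$$|\beta y|=|1-\beta(S\cap C)|\le|1-\beta(R)|+M(k-|R|)\le\nu(|R|-1)+M(k-|R|).$$

The last step also holds when $R=\{i\}$, since $i$ is then not a hinge and $\beta_i=1$. This proves (6.2).

To compute $\max\{M,\rho\}$, we use the bipartite graph of [2, Section 1] on two copies of $S$, in which $i_1$ and $j_2$ are adjacent when $i=j$ or $(i,j)\in E$. Since $s\le b+1$, the internal solutions are exactly the stable sets that meet both copies. A number $\lambda\ge M$ satisfies $\lambda\ge\rho$ if and only if all these stable sets have weight at most $\lambda(s-1)$, where $i_1$ has weight $\lambda+\beta_i$ and $i_2$ has weight $\lambda-\beta_i$.

By fixing one vertex in each copy, we can test this with $O(s^2)$ maximum weight stable set problems in bipartite graphs, each solved by a minimum cut. By Proposition 5.3, $\max\{M,\rho\}$ is a fraction with numerator at most $2s^2$ and denominator less than $s$. A binary search among these fractions finds it.

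Now suppose every block is a clique. We show by induction on $k$ that every internal solution satisfies $|\beta y|\le M(k-1)$, which gives $\rho\le M$. The case $k=1$ holds because $\beta\in N(S)$. Let $k\ge2$ and $Z=S\cap C$. If some $j\in Z$ has no neighbor in one shore, add it to the other. This gives an internal solution, lowers $k$ by one, and changes $\beta y$ by at most $M$. We may therefore assume that every vertex of $Z$ has neighbors in both shores.

No block meets both shores. Put $\sigma(D)=1$ if $D$ meets $A$, and $\sigma(D)=-1$ otherwise. Every block containing a vertex $i\in S\setminus Z$ has sign $y_i$, and the two blocks containing a hinge in $Z$ have opposite signs. Multiply (5.1) by $\sigma(D)$, sum over the blocks, and apply (B3) with some $z\in Z$. This gives

$$2\sum_{i\in S}t_iy_i=\sum_D\sigma(D)(|D|-1)=\sum_{i\in S-z}\sigma(D(i))=y(S)+\sum_{i\in Z-z}\sigma(D(i)).$$

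By (5.2), $\beta y=-\sum_{i\in Z-z}\sigma(D(i))$. Hence $|\beta y|\le k-1\le M(k-1)$. □

**Corollary 6.3.** *Suppose in addition that $G[S]$ is a tree, with color classes $X$ and $Y$, where $X$ contains the non-hinges. If every vertex outside $S$ has a neighbor in $X$, then (6.1) is a multiple of*

$$u_1(X)+u_2(Y)\le|Y|.$$

*Otherwise, let $h$ be the least value of $|\mathrm{Adj}_S(v)|$ among the vertices $v\notin S$ with no neighbor in $X$. Then (6.1) is a multiple of*

$$h\big(u_1(X)+u_2(Y)\big)+u_2(X)+u_1(Y)\le(h+1)|Y|.$$

*Proof.* The incidence vector of $Y$ solves (5.1). So $\beta$ is 1 on $X$ and $-1$ on $Y$, $M=1$, and $s-1=2|Y|$. A vertex with a neighbor in $X$ contributes at most 1 to $\nu$. A vertex whose $r$ neighbors in $S$ all lie in $Y$ has $r\ge2$, because $Y$ consists of hinges, and it contributes $(r+1)/(r-1)$. Thus $\mu=1$ in the first case and $\mu=(h+1)/(h-1)$ in the second. □

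The first inequality of Corollary 6.3 applies to Example 1 with $\ell$ odd. Proposition 5.9 of [2] gives the facets of Theorem 6.1 when $G[S]$ has exactly two blocks.

## 7 A Generalization

In [2, Section 9], an asymmetric inequality is extended to sets that are not dominators, by giving negative coefficients to the vertices of $W(S)=V\setminus(S\cup\mathrm{Adj}(S))$. We apply this idea to (1.1).

**Theorem 7.1.** *Let $P(G,b)$ be full dimensional, and let $S,U\subseteq V$ be disjoint and nonempty. Put $G'=G[V\setminus U]$. The inequality*

$$u(S)-u(U)\le s-1 \tag{7.1}$$

*is valid and facet defining if and only if*

*(a) $2\le s\le b$, $U=W(S)$, and $S$ is a minimal connected dominator of $G'$;*

*(b) for every $v\in\mathrm{Adj}(S)$ that is not free in $G'$, we have $s<b$ and $v$ is nonadjacent to some vertex of $U$;*

*(c) $S$ is not balanced in $G'$.*

*Proof.* At a solution, (7.1) reads $|S\cap C|+x(U)\ge1$. Let $\mathcal F$ be the family of solutions giving equality.

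*Necessity of (a).* Suppose (7.1) defines a facet, and let $w\in U$. The facet is not contained in the hyperplane $x_w=0$, so some member of $\mathcal F$ has $x_w=1$. It has $S\cap C=\emptyset$ and $x(U)=1$. Removing $w$ from its shore would violate (7.1), so that shore is $\{w\}$ and $S$ lies in the other. Hence $s\le b$ and $U\subseteq W(S)$.

A vertex $w\in W(S)\setminus U$ would give the violating solution $(S,\{w\})$. A component $K\ne S$ of $G[S]$ would give the violating solution $(K,S\setminus K)$. So $U=W(S)$, and $S$ is a connected dominator of $G'$.

If $S=\{i\}$, every member of $\mathcal F$ satisfies the additional equation $y_i+y(U)=0$. Hence $s\ge2$. For $i\in S$, the facet is not contained in the hyperplane $x_i=1$, so some member of $\mathcal F$ has $S\cap C=\{i\}$ and $x(U)=0$. This is a solution in $G'$, and it shows that $S-i$ is not a connected dominator of $G'$. Thus (a) holds.

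*Dimension of the face.* Assume (a). Then $G'$ is connected and not complete, and $S$ is a minimal transversal of $G'$. If a separator in $G$ misses $S$, one shore contains $S$ and the other lies in $U$. So (7.1) is valid. The family $\mathcal F$ consists of the tight solutions for $S$ in $G'$, the solutions $(A,\{w\})$ with $w\in U$ and $S\subseteq A\subseteq V\setminus U$, and the mirror images of the latter.

Let $R$ be the set of vertices that occur in $A\setminus S$ in solutions of the second kind. If $s=b$, then $R$ is empty. Otherwise it consists of the vertices of $\mathrm{Adj}(S)$ that are nonadjacent to some vertex of $U$. By Lemma 2.1, $(\gamma,\beta,\gamma_0)$ is an equation of $\mathcal F$ if and only if its restriction to $G'$ is an equation of $F(S)$ in $G'$, its coefficients vanish on $R$, and

$$\gamma_w=\gamma_0-\gamma(S),\qquad\beta_w=\beta(S),\qquad w\in U.$$

Let $g$ be the number of vertices of $\mathrm{Adj}(S)\setminus R$ that are not free in $G'$. The count in the proof of Theorem 5.5(a) shows that these equations form a space of dimension $1+\varepsilon(S)+2g$, with $\varepsilon(S)$ taken in $G'$. This equals 1 exactly when (b) and (c) hold. □

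## 8 Concluding Remarks

Theorems 5.5 and 7.1 together identify every facet of a full dimensional $P(G,b)$ of the form $u(S)-u(U)\le|S|-1$, where $S$ is nonempty and $U$ is a possibly empty set disjoint from $S$. For connected dominators, separating the symmetric equations from the antisymmetric ones replaces the determinant of [2] by the system (5.5) on a forest. This is why no ordering of the articulation points is needed.

When balance is the only obstruction, Section 6 gives both facets that contain $F(S)$. When some vertices outside $S$ are not free, we have determined the dimension of $F(S)$ but have not described the facets containing it.
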